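# Winner-Take-All with Exactly Bernoulli Outputs: On Fine Rate Grids, Finite Memory Squares the Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spike-based $k$-Winner-Take-All ($k$-WTA) model of Su, Chang and Lynch, a circuit receives $n$ independent Bernoulli spike trains with rates in a finite set $\mathcal R$ and must select the $k$ fastest. The decision time is governed by a difficulty parameter $T_{\mathcal R}$. We ask whether a circuit can answer in the same code that it receives. Its stationary outputs must then be exactly independent Bernoulli trains, with one rate $a$ for winners and a lower rate $b$ for losers. How small can the output difficulty $T_{\{a,b\}}$ be?

We answer this for all $1\le k<n$ when $\mathcal R$ consists of at least four evenly spaced rates, bounded away from $0$ and $1$, with sufficiently small spacing. For finite-state circuits of any size we determine the infimum exactly. As the spacing tends to zero, it is
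$$(1+o(1))\,T_{\mathcal R}^{\,2}.$$
For circuits that may have infinitely many states but return to rest in finite expected time, the infimum is
$$(1+o(1))\,T_{\mathcal R}.$$
The second result rests on a converse to the data-processing inequality for real-time circuits on finite rate sets.

## 1 Introduction

Cortical neurons receive irregular spike trains and emit spike trains that are about as irregular. How a network keeps these statistics while it computes is an old question [SK93, SN98]. Models usually set it aside by assuming that each stage receives independent Poisson or Bernoulli trains, whose rates were computed by the stage before.

The $k$-WTA model of Su, Chang and Lynch [SCL19] allows this assumption to be examined. Its inputs are independent Bernoulli trains with rates in a finite set $\mathcal R$. For a fixed error probability and large $n$, the optimal decision time has order $T_{\mathcal R}\log(k(n-k))$, where $T_{\mathcal R}$ is the reciprocal of the smallest symmetrized Kullback–Leibler (KL) divergence between two rates. The outputs of their circuit look quite different from its inputs: after a successful decision, the winners spike in every slot and the losers are silent.

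In this paper we require the outputs to satisfy the input assumption. In the stationary regime they must be independent Bernoulli trains, with rate $a$ at the winners and $b<a$ at the losers. Such an output is itself a $k$-WTA instance. Its difficulty $T_{\{a,b\}}$ measures how long the next stage needs to read it.

Let $\mathcal R$ be an evenly spaced set of at least four rates, bounded away from $0$ and $1$, with small spacing $\Delta$. We show that for every $1\le k<n$,
$$
\inf T_{\{a,b\}}=
\begin{cases}
(1+O(\Delta))\,T_{\mathcal R}^{\,2}&\text{over finite circuits},\\
(1+O(\sqrt\Delta))\,T_{\mathcal R}&\text{over resetting circuits}.
\end{cases}
$$
Finite circuits cover all finite networks in the model of [SCL19], whatever their hidden neurons, memory windows and random activation functions. For them we obtain an exact formula. A resetting circuit may have countably many states, but it must return to a rest state in finite expected time.

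The quadratic loss comes from one rare event, a long run in which a winner's output always spikes and a loser's never does. This run is strong evidence about who won. Yet it must become no more likely when the winner's lead is widened. A finite circuit can meet both demands only if $a$ and $b$ are very close.

Our resetting circuit saves a small fraction of its input and spends the savings on occasional repair steps, which supply the rare outputs. For fixed $\varepsilon>0$ and small $\Delta$, it attains difficulty $(1+\varepsilon)T_{\mathcal R}$. After the rates change, it settles in time $O(T_{\mathcal R}\log(nT_{\mathcal R}/\delta))$, up to total variation error $\delta$.

The construction applies to any map between finite rate sets that strictly contracts KL divergence in the sense of Definition 2. The non-strict version of that condition is necessary. As a second application, for any set of at least four rates, a resetting circuit can pass on the winners' own rates multiplied by $g\in(0,1]$ if and only if $g<1$.

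## 2 Computational Model: Finite and Resetting Circuits

### 2.1 Circuits

Time is slotted. For $p\in(0,1)^n$, let $P_p$ be the law of $n$ independent bits with means $p_1,\dots,p_n$, and let $P_p^T$ be the law of $T$ independent such vectors.

A *circuit* has a countable set of states. In each slot it reads a vector in $\{0,1\}^n$. It then draws an output in $\{0,1\}^{n'}$ and a new state, from a law that depends only on the current state and input. We always have $n'\le n$.

When the inputs are i.i.d. $P_p$, the state is a Markov chain whose possible transitions do not depend on $p$. Fix a finite set $\Theta$ of rate assignments.

- The circuit is *resetting* if the chain is irreducible and positive recurrent for every $p\in\Theta$. We write $\pi_p$ for the stationary law and fix a *rest state* $s_0$.
- The circuit is *finite* if, in addition, it has finitely many states.
- The circuit *computes* $f:\Theta\to(0,1)^{n'}$ if, for every $p\in\Theta$, its outputs are i.i.d. $P_{f(p)}$ when it starts from $\pi_p$ and reads i.i.d. $P_p$ inputs.

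Some recurrence assumption is needed. A circuit that never forgets can learn $p$ in the limit and then generate any output law.

To measure how quickly a circuit responds, start it from any $\pi_{p'}$, feed it any finite input word, and then feed it i.i.d. $P_p$ inputs from slot $1$ on. The circuit *settles in time $T$ at level $\delta$* if its entire output after slot $T$ is always within total variation distance $\delta$ of an i.i.d. $P_{f(p)}$ sequence.

A *block circuit* reads $N$ slots, applies a stochastic matrix, and emits the result over the next $N$ slots while reading the next block. If the matrix maps $P_p^N$ to $P_{f(p)}^N$ for every $p\in\Theta$, this is a finite circuit that computes $f$. It settles in time $2N$ at level $0$.

### 2.2 Relation to Spiking Neuron Networks

In [SCL19], each neuron spikes according to an arbitrary, possibly random, function of its own spikes and weighted input sums over the last $m$ slots. The spikes of all neurons in that window form a finite state.

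The long-run output law of such a network is a mixture of the stationary output laws of its reachable closed classes. These classes do not depend on $p$, and each has positive weight. An i.i.d. law is ergodic, so it is not a nontrivial mixture of stationary laws. Hence, if the long-run output is i.i.d. $P_{f(p)}$ for all $p$, each class is a finite circuit computing $f$.

Conversely, a block circuit can be built from such neurons, with a longer delay. A clock neuron spikes whenever it has been silent for $N-1$ slots. Hidden neuron $h_i$ reads the clock, the inputs and $h_1,\dots,h_{i-1}$ through weights that are distinct powers of two. In period $t+i$ it emits row $i$ of output block $t$, sampled conditionally on input block $t$ and the earlier rows. The output neurons realign the rows by delays. The optimal difficulty of finite circuits is therefore also that of spiking neuron networks.

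## 3 Exact Outputs and Their Difficulty

### 3.1 Random Input Spike Trains

Logarithms are natural; [SCL19] uses base two. Fix $c\in(0,1/4]$ and a finite set $\mathcal R\subset[c,1-c]$ with at least two elements. Implied constants depend only on $c$ unless stated otherwise. Put
$$
d(x\|r)=x\log\frac xr+(1-x)\log\frac{1-x}{1-r},\qquad D(x\|p)=\sum_i d(x_i\|p_i),
$$
$$
T_{\mathcal R}=\max_{r\ne r'\in\mathcal R}\frac1{d(r\|r')+d(r'\|r)}.
$$

Fix $1\le k<n$. An assignment $p\in\mathcal R^n$ is *admissible* if some $k$ of its entries are strictly larger than all the others. Their indices form the set $\mathcal W(p)$ of winners. Let $\mathcal{AR}$ be the set of admissible assignments.

For $r<r'$, define $\lambda(r,r')>0$ and $\theta(r,r')\in(r,r')$ by the identity
$$
d(x\|r)-d(x\|r')=\lambda(r,r')\,\bigl(x-\theta(r,r')\bigr).\tag{1}
$$
Thus $\lambda$ is the difference of the log-odds, and $\theta$ is the empirical rate at which $r$ and $r'$ are equally likely.

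We call $\mathcal R=\{r_1<\dots<r_L\}$ a *grid* if $L\ge4$ and all consecutive differences equal some $\Delta$. For a grid, write $\lambda_l=\lambda(r_l,r_{l+1})$ and $\theta_l=\theta(r_l,r_{l+1})$, and set
$$
J^*=\min_{2\le l\le L-2}\lambda_l(\theta_{l+1}-\theta_{l-1}).
$$
Appendix A shows that $T_{\mathcal R}$ has order $\Delta^{-2}$ and that
$$
J^*=(2+O(\Delta))/T_{\mathcal R}.\tag{2}
$$

### 3.2 Performance Metric

For $0<b<a<1$ and $p\in\mathcal{AR}$, let $f_{a,b}(p)$ have entry $a$ on $\mathcal W(p)$ and entry $b$ elsewhere. Its *contrast* is $J=\lambda(b,a)$. Its difficulty satisfies
$$
T_{\{a,b\}}=\frac1{(a-b)J}\ge\frac1{J\tanh(J/4)},\tag{3}
$$
with equality when $a+b=1$. Indeed, for a given difference of log-odds, $a-b$ is largest when the two log-odds are symmetric about zero.

Let $T^{\rm fin}$ be the infimum of $T_{\{a,b\}}$ over all $a,b$ for which a finite circuit computes $f_{a,b}$. Define $T^{\rm res}$ in the same way for resetting circuits.

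## 4 Information-Theoretic Lower Bounds on the Output Difficulty

The first bound does not depend on the number of states, provided that it is finite.

**Theorem 1.** *Suppose that $\mathcal R$ contains rates $q_1<q_2<q_3<q_4$ and that a finite circuit computes $f_{a,b}$. Then*
$$
J\le\lambda(q_2,q_3)\bigl(\theta(q_3,q_4)-\theta(q_1,q_2)\bigr).
$$
*In particular, $J\le J^*$ if $\mathcal R$ is a grid.*

Theorem 1 is proved in Appendix B. Some condition on $\mathcal R$ is needed for a quadratic loss. With only two rates, wiring each input to its output already gives difficulty $T_{\mathcal R}$.

For resetting circuits, the relevant constraint involves every vector of empirical input rates, including those that are not rate assignments.

**Definition 2.** A map $f:\Theta\to(0,1)^{n'}$ is *$\rho$-contractive* if there is a map $F:[0,1]^n\to[0,1]^{n'}$ such that
$$
D(F(x)\|f(p))\le\rho\,D(x\|p)\qquad\text{for all }x\in[0,1]^n,\ p\in\Theta.
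$$
Taking $x=p$ shows that $F$ extends $f$.

**Theorem 3.** *Every map computed by a resetting circuit is $1$-contractive. Consequently $T^{\rm res}\ge T_{\mathcal R}$.*

Theorem 3 is proved in Appendix C.

## 5 Optimal WTA Circuits

### 5.1 Circuit Design

#### 5.1.1 Cancelling estimation errors

Estimating $p$ and sampling from the corresponding output law is not exact, since the estimate may be wrong. The error can be cancelled by inverting the confusion matrix, as in [FFHT24, Lemma 12]. We need the following quantitative form, proved in Appendix A.

**Lemma 4.** *Let $\Gamma$ be a stochastic matrix on a finite set $\Theta$, and let $(R_p)_{p\in\Theta}$ be positive probability vectors on a finite set. Suppose that for all $p$ and $z$,*
$$
\Gamma(p,p)\ge\tfrac34,\qquad\sum_{p'\ne p}\Gamma(p,p')R_{p'}(z)\le\tfrac14R_p(z).
$$
*Then there are probability vectors $\widetilde R_p$ with $\sum_{p'}\Gamma(p,p')\widetilde R_{p'}=R_p$ for every $p$.*

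#### 5.1.2 Main procedure

We now design the resetting circuit. Let $\mathcal R,\mathcal R'\subset[c,1-c]$ each have all gaps at least $\Delta\in(0,1)$. Let $\Theta\subseteq\mathcal R^n$, and let $f:\Theta\to(\mathcal R')^{n'}$ be $\rho$-contractive, with $0<\rho<1$ and extension $F$.

Choose $\gamma>0$ with $(1+\gamma)^5\rho\le1$. By Appendix A, there is $\kappa\in(0,1/2]$, depending only on $\gamma$ and $c$, such that
$$
|z-y|\le\kappa|y-r|\ \Longrightarrow\ d(z\|r)\le(1+\gamma)\,d(y\|r)\tag{4}
$$
for all $y,z\in[0,1]$ and $r\in[c,1-c]$.

Put $\sigma=\kappa\Delta/2$. Let $[x]_{\mathcal R}$ be the element of $\mathcal R$ within distance $\sigma$ of $x$ if there is one, and $x$ otherwise. Define $[x]_{\mathcal R'}$ likewise, and apply both operations coordinatewise to vectors.

For $\eta\in(0,1/2]$ and a large constant $K_1=K_1(\rho,c)$, set
$$
N=\lceil K_1\Delta^{-2}\log(n/\eta)\rceil,\qquad N'=N+\lfloor\gamma N\rfloor.
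$$
The main procedure turns $N$ input slots into $N'$ output slots.

1. Compute the vector $x$ of empirical input rates, and put $y=[F([x]_{\mathcal R})]_{\mathcal R'}$.
2. Independently for each $j$, draw $N'$ Bernoulli$(y_j)$ bits, conditioned on their mean being within $\kappa\sigma$ of $y_j$.

Let $A_p$ be the law of the result when the input has rates $p$. Appendix D shows that $A_p\le(1+\eta/2)P_{f(p)}^{N'}$ pointwise.

#### 5.1.3 Repair procedure

The remainder
$$
R_p=\frac{P_{f(p)}^{N'}-(1-\eta)A_p}{\eta}\tag{5}
$$
is therefore a probability vector. Call $N'-N$ input slots a *packet*. The repair procedure estimates $p$ from $H$ packets and uses Lemma 4 to sample exactly from $R_p$. Appendix D shows that one can take $H\le K_2n/\Delta^2$, where $K_2=K_2(\rho,c)\ge1$ does not depend on $\eta$. Given $\delta\in(0,1/2]$, we choose
$$
\eta=\frac{\delta\Delta^2}{K_2n},\qquad\text{so that}\quad H\eta\le\delta.
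$$

#### 5.1.4 Stock of packets

Repairs must occur independently with probability $\eta$, and their packets must already be in memory when they occur. We arrange this by running the stationary queue of Loynes [Loy62] backwards in time.

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(\eta)$, and put
$$
B_t=\sup_{u\ge t}\sum_{j=t+1}^u(H\xi_j-1).
$$
This is almost surely finite because $H\eta<1$. It satisfies
$$
B_{t-1}=\max\{0,\ B_t+H\xi_t-1\}.\tag{6}
$$
By (6), the past $(\xi_j,B_j)_{j\le t}$ is a function of $B_t$ and $(\xi_j)_{j\le t}$. Both $B_t$ and the future $(\xi_j,B_j)_{j>t}$ are functions of $(\xi_j)_{j>t}$. The past and future are thus independent given $B_t$, so the sequence can be generated forwards as a Markov chain.

> **Algorithm 1.** Period $t$ lasts $N'$ slots and begins with $B_{t-1}$ packets in stock.
>
> 1. Emit the block prepared in period $t-1$ while reading $N'$ input slots. Add the last $N'-N$ of these slots to the stock as one packet.
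> 2. Draw $(\xi_t,B_t)$ from its conditional law given $B_{t-1}$, independently of the inputs.
> 3. If $\xi_t=0$, prepare a block by applying the main procedure to the first $N$ slots. If $\xi_t=1$, remove the oldest $H$ packets and prepare a block by applying the repair procedure to them.
> 4. Keep the newest $B_t$ remaining packets.

Steps 3 and 4 are always possible, since (6) gives $B_{t-1}+1-H\xi_t\ge B_t\ge0$.

### 5.2 Circuit Performance

**Theorem 5.** *Let $\mathcal R,\mathcal R'\subset[c,1-c]$ have gaps at least $\Delta\in(0,1)$. Let $\Theta\subseteq\mathcal R^n$, and let $f:\Theta\to(\mathcal R')^{n'}$ be $\rho$-contractive with $0<\rho<1$. For every $\delta\in(0,1/2]$, Algorithm 1 is a resetting circuit that computes $f$. It settles at level $\delta$ in time*
$$
O_{\rho,c}\Bigl(\Delta^{-2}\log\frac n{\delta\Delta}\Bigr).
$$

The proof is in Appendix D. The parameter $\delta$ concerns only the response to a change of rates, and the stationary output is exact. Theorems 3 and 5 decide which maps resetting circuits can compute, except when the best contraction factor is exactly $1$.

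**Theorem 6.** *Let $\mathcal R$ be a grid with spacing $\Delta\le\Delta_0(c)$, and let $1\le k<n$. Then*
$$
T_{\mathcal R}\le T^{\rm res}\le(1+O(\sqrt\Delta))\,T_{\mathcal R}.
$$
*Moreover, fix $\varepsilon\in(0,1]$, suppose that $\Delta\le\Delta_0(c,\varepsilon)$, and choose $a+b=1$ with $T_{\{a,b\}}=(1+\varepsilon)T_{\mathcal R}$.*

1. *For every $\delta\in(0,1/2]$, some resetting circuit computes $f_{a,b}$ and settles at level $\delta$ in time $O_{c,\varepsilon}(T_{\mathcal R}\log(nT_{\mathcal R}/\delta))$.*
2. *If $n\ge n_0(c)$, every resetting circuit that computes $f_{a,b}$ needs time $\Omega(T_{\mathcal R}\log n)$ to settle at level $1/10$.*

The proof is in Appendix E. The two settling times have the same order when $\delta\le1/10$ and both $T_{\mathcal R}$ and $1/\delta$ are at most polynomial in $n$.

The next theorem shows that Theorem 1 is sharp on fine grids.

**Theorem 7.** *Let $\mathcal R$ be a grid with spacing $\Delta$, and let $1\le k<n$.*

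1. *If $\Delta\le\Delta_0(c)$, $a+b=1$ and $J<J^*$, then a block circuit computes $f_{a,b}$. Hence, for such $\Delta$,*
$$
T^{\rm fin}=\frac1{J^*\tanh(J^*/4)}=(1+O(\Delta))\,T_{\mathcal R}^{\,2}.
$$
2. *If $J\le\Delta^2/4$, then a block circuit with block length $\lceil4\Delta^{-2}\log(10n)\rceil$ computes $f_{a,b}$.*

The proof is in Appendix F. The value in part 1 is independent of $n$ and $k$. Part 2 gives an explicit circuit with difficulty $O(T_{\mathcal R}^2)$ that settles at level $0$ in time $O(T_{\mathcal R}\log n)$.

In hierarchical models, WTA often passes on the winners' rates instead of their identities [RP99]. Let $\operatorname{top}_k(p)$ list the $k$ largest entries of $p$ in decreasing order. For this map we can also decide the boundary case.

**Theorem 8.** *Let $\mathcal R$ have at least four elements, let $1\le k<n$, and let $g\in(0,1]$. A resetting circuit computes $g\cdot\operatorname{top}_k$ on $\mathcal{AR}$ if and only if $g<1$.*

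The proof is in Appendix G.

## 6 Discussion

On a fine grid, requiring Bernoulli outputs makes a finite WTA circuit square the difficulty of its input. A resetting circuit can nearly preserve the difficulty, using a stock that is empty at the end of a period with probability at least $1-\delta$.

### 6.1 Comparison to previous work

Earlier analyses of spiking WTA and MAX circuits concern accuracy, convergence time or approximate output rates [OL05, KBP07, LMP16, SCL19]. They do not prescribe the law of the output process.

Exact simulation from coins of unknown bias is the Bernoulli factory problem [KO94, NP05]. Mossel and Peres [MP05] show that finite automata simulate exactly the rational functions from $(0,1)$ to $(0,1)$ with rational coefficients. Nacu and Peres [NP05] relate the tails of the running time to the smoothness of the target, and Theorem 1 is in the same spirit. A factory may wait for as many inputs as it needs, however, while our circuits must emit in every slot. A bound on expected input consumption does not by itself meet that requirement.

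The closest result is the theorem of Farooq, Fritz, Haapasalo and Tomamichel [FFHT24], which extends [MPST21]. It gives sufficient, and generically necessary, conditions for converting one finite family of product laws exactly into another. In our terms, it concerns block circuits. Theorem 1 isolates a four-point inequality related to their tropical conditions and proves it for all finite circuits. Theorem 7(1) uses their theorem and shows that this inequality is the binding one for WTA. Theorem 5 goes beyond the block setting: resetting circuits need no counterpart of conditions (ii) and (iii) in Theorem 9 below. The gap between $T^{\rm fin}$ and $T^{\rm res}$ shows that the improvement is unbounded.

Burke's theorem and its extensions [Bur56, KOR02] show that a queue can exchange the rates of two independent Poisson or Bernoulli processes exactly. This gives a lossless MAX in the long run. It does not contradict Theorem 8, because the queue grows without bound for one of the two orderings of the rates.

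### 6.2 Potential applications to neural modelling

A model of a WTA stage might assume bounded memory, independent Bernoulli outputs, and output rates that depend only on who wins. Theorem 1 shows that on a fine grid these assumptions force $a-b=O(\Delta^2)$. A model with a larger contrast must give up one of them, for example by allowing temporal correlations or dependence on the winner's margin.

### 6.3 Limitations and extensions

Our lower bounds concern exact output laws and use exponentially rare events. They do not rule out good approximations over bounded time windows. Our circuits use general random transition rules, and we do not claim a biologically plausible wiring.

Theorem 7(1) gives no bound on the block length as $J$ approaches $J^*$. We have not determined $T^{\rm fin}$ for three rates or for general uneven rate sets. We also do not know whether $T_{\mathcal R}$ can be removed from the logarithm in Theorem 6(1).

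# Appendices

## A Preliminaries

### A.1 Standard estimates

We use Pinsker's inequality $d(x\|r)\ge2(x-r)^2$. For the mean $\bar X$ of $N$ independent Bernoulli$(r)$ bits, the Chernoff and Hoeffding bounds give
$$
\mathbb P\{Nd(\bar X\|r)\ge u\}\le2e^{-u},\qquad\mathbb P\{|\bar X-r|\ge u\}\le2e^{-2Nu^2}.
$$
Under $P_p^T$, a possible vector $x$ of empirical rates has probability between $(T+1)^{-n}e^{-TD(x\|p)}$ and $e^{-TD(x\|p)}$.

The ratio $d(z\|r)/(z-r)^2$ extends to a positive continuous function on the compact set $[0,1]\times[c,1-c]$. The hypothesis of (4) gives $|z-y|\le\kappa$ and $|z-r|\le(1+\kappa)|y-r|$. Uniform continuity therefore proves (4) for small $\kappa$.

With $w(z)=1/(z(1-z))$, we have
$$
\lambda(r,r')=\int_r^{r'}w(z)\,dz,\qquad\theta(r,r')=\frac1{\lambda(r,r')}\int_r^{r'}z\,w(z)\,dz.
$$
Also, (1) gives $d(r\|r')+d(r'\|r)=(r'-r)\lambda(r,r')$. On a grid, $w$ varies by a factor $1+O(\Delta)$ over two adjacent intervals. Thus
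$$
\frac1{T_{\mathcal R}}=\Delta\min_l\lambda_l,\qquad\frac{\lambda_{l+1}}{\lambda_l}=1+O(\Delta),\qquad\theta_l=r_l+\frac\Delta2+O(\Delta^2).\tag{7}
$$
Each $\lambda_l$ has order $\Delta$, so $T_{\mathcal R}$ has order $\Delta^{-2}$, and (2) follows.

### A.2 Two cited theorems

Kirszbraun's theorem [Kir34], in its Hilbert space form, says that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.

For a finite family $U=(U_p)_{p\in\Theta}$ of positive probability vectors on a finite set, and for $\alpha\in\mathbb R^\Theta$, put
$$
G_\alpha(U)=\begin{cases}\log\sum_z\prod_pU_p(z)^{\alpha_p}&\text{if }\sum_p\alpha_p=1,\\[2pt]
\log\max_z\prod_pU_p(z)^{\alpha_p}&\text{if }\sum_p\alpha_p=0.\end{cases}
$$

**Theorem 9** ([FFHT24, Theorem 19]). *Let $U$ and $V$ be two such families. Suppose that:*

- *(i) $G_\alpha(U)<G_\alpha(V)$ for every probability vector $\alpha$ that is not a point mass;*
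- *(ii) $G_\alpha(U)>G_\alpha(V)$ whenever $\sum\alpha_p=1$, one entry exceeds $1$, and the others are nonpositive;*
- *(iii) $G_\alpha(U)>G_\alpha(V)$ whenever $\sum\alpha_p=0$ and exactly one entry is positive;*
- *(iv) $\mathrm{KL}(U_p\|U_{p'})>\mathrm{KL}(V_p\|V_{p'})$ for all $p\ne p'$.*

*Then, for all large $N$, a single stochastic matrix maps $U_p^{\otimes N}$ to $V_p^{\otimes N}$ for every $p$.*

For $U_p=P_{f(p)}$, both cases of the definition can be written as
$$
G_\alpha(U)=\max_{y\in[0,1]^{n'}}\Bigl(-\sum_p\alpha_pD(y\|f(p))\Bigr).\tag{8}
$$
When $\sum\alpha_p=1$, this is the Gibbs variational formula in each coordinate. When $\sum\alpha_p=0$, the expression is affine in $y$ and is maximized at a vertex.

### A.3 Proof of Lemma 4

Put $E=I-\Gamma$. Fix $z$, and give $\mathbb R^\Theta$ the norm $\|v\|=\max_p|v_p|/R_p(z)$. The hypotheses imply $\|E\|\le1/2$. Hence $\widetilde R=\sum_{j\ge0}E^jR$ converges and satisfies $\Gamma\widetilde R=R$. Moreover,
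$$
|\widetilde R_p(z)-R_p(z)|\le\sum_{j\ge1}2^{-j}R_p(z)=R_p(z),
$$
so $\widetilde R_p(z)\ge0$. Since $E$ annihilates constant vectors, $\sum_z\widetilde R_p(z)=1$. ∎

## B Proof of Theorem 1

Among inputs $3,\dots,n$, give $k-1$ the rate $q_4$ and the others the rate $q_1$. Define four admissible assignments by their first two entries:
$$
p^0:(q_3,q_2),\qquad p^1:(q_4,q_2),\qquad p^2:(q_3,q_1),\qquad p^3:(q_2,q_3).
$$
Under the first three, input 1 wins and input 2 loses. Under $p^3$ their roles are reversed. Write $\lambda_{ij}=\lambda(q_i,q_j)$ and $\theta_{ij}=\theta(q_i,q_j)$.

Consider an input word of length $T$ whose first two rows have means $x_1,x_2$. Let $\ell_j$ be its probability under $p^j$. By (1),
$$
\frac{\ell_0}{\ell_1}=e^{-T\lambda_{34}(x_1-\theta_{34})},\qquad
\frac{\ell_0}{\ell_2}=e^{T\lambda_{12}(x_2-\theta_{12})},\qquad
\frac{\ell_0}{\ell_3}=e^{T\lambda_{23}(x_1-x_2)}.
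$$
Fix $\varepsilon>0$ and put $J_\varepsilon=\lambda_{23}(\theta_{34}-\theta_{12}+2\varepsilon)$. Either $x_1\ge\theta_{34}+\varepsilon$, or $x_2\le\theta_{12}-\varepsilon$, or $\lambda_{23}(x_1-x_2)\le J_\varepsilon$. In every case,
$$
\ell_0\le e^{-T\lambda_{34}\varepsilon}\ell_1+e^{-T\lambda_{12}\varepsilon}\ell_2+e^{TJ_\varepsilon}\ell_3.\tag{9}
$$

Since the circuit is finite and irreducible, there is a constant $K$ with $\pi_{p^0}(s)\le K\pi_{p^j}(s)$ for all $s$ and $j$. This is the only use of finiteness.

Let $\mathcal E$ be the event that output 1 spikes and output 2 is silent in each of the $T$ slots. Its conditional probability given the initial state $s$ and the input word does not depend on the rates. Multiply (9) by this probability and by $\pi_{p^0}(s)$, and sum over states and words:
$$
\mathbb P_{p^0}(\mathcal E)\le K\Bigl(e^{-T\lambda_{34}\varepsilon}\,\mathbb P_{p^1}(\mathcal E)+e^{-T\lambda_{12}\varepsilon}\,\mathbb P_{p^2}(\mathcal E)+e^{TJ_\varepsilon}\,\mathbb P_{p^3}(\mathcal E)\Bigr).
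$$
The first three probabilities equal $(a(1-b))^T$. The last equals $(b(1-a))^T$, which is smaller by the factor $e^{-TJ}$. Therefore
$$
1\le K\bigl(e^{-T\lambda_{34}\varepsilon}+e^{-T\lambda_{12}\varepsilon}+e^{T(J_\varepsilon-J)}\bigr).
$$
Letting $T\to\infty$ gives $J\le J_\varepsilon$. Now let $\varepsilon\to0$. ∎

## C Proof of Theorem 3

Fix $x\in[0,1]^n$, and choose possible empirical rate vectors $x_T\to x$ for words of length $T$. Start the circuit at $s_0$ and feed it a uniformly random word with empirical rates $x_T$. Some vector $y_T$ of empirical output rates has probability at least $(T+1)^{-n'}$. The choice of $y_T$ does not involve $p$.

Under any $P_p^T$, the input is uniform given its empirical rates. Bounding the stationary probability of the output rates $y_T$ from both sides gives
$$
e^{-TD(y_T\|f(p))}\ge\pi_p(s_0)\,(T+1)^{-n-n'}e^{-TD(x_T\|p)}.
$$
Let $F(x)$ be a limit point of $(y_T)$. Taking logarithms, dividing by $T$ and passing to the limit yields $D(F(x)\|f(p))\le D(x\|p)$ for every $p$.

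For the consequence, let $r<r'$ attain the maximum defining $T_{\mathcal R}$. Let $p$ have $k$ entries $r'$ and $n-k$ entries $r$, and let $p'$ exchange one entry of each kind. Since $F(p)=f_{a,b}(p)$,
$$
\frac1{T_{\{a,b\}}}=D(f_{a,b}(p)\|f_{a,b}(p'))\le D(p\|p')=\frac1{T_{\mathcal R}}.\qquad∎
$$

## D Proof of Theorem 5

**The main procedure.** For $r\in\mathcal R$ and $x\in[0,1]$,
$$
d([x]_{\mathcal R}\|r)\le(1+\gamma)\,d(x\|r)\,\mathbf 1\{|x-r|>\sigma\}.\tag{10}
$$
This is immediate if $[x]_{\mathcal R}$ is $r$ or $x$. Otherwise $|x-r|\ge\Delta/2$, so $|[x]_{\mathcal R}-x|\le\kappa|x-r|$ and (4) applies. Also, $[x]_{\mathcal R}$ either equals $r$ or is more than $\sigma$ away from it. Both statements hold for $\mathcal R'$ too.

The conditioning event in step 2 of the main procedure has probability at least $1-\beta$, where $\beta=2e^{-2N\kappa^2\sigma^2}$. Take a possible output row $j$, with mean $z$, and put $r=f_j(p)$. Its likelihood ratio between the rates $y_j$ and $r$ is $1$ if $y_j=r$. Otherwise $|z-y_j|\le\kappa\sigma\le\kappa|y_j-r|$, and by (4) the ratio is
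$$
e^{N'(d(z\|r)-d(z\|y_j))}\le e^{(1+\gamma)N'd(y_j\|r)}.
$$
Multiplying over rows and averaging over the input gives the pointwise bound
$$
A_p\le(1-\beta)^{-n}\,\mathbb E\bigl[e^{(1+\gamma)N'D(y\|f(p))}\bigr]\,P_{f(p)}^{N'}.\tag{11}
$$

Put $U_i=Nd(x_i\|p_i)$, $u_0=2N\sigma^2$ and $t=1/(1+\gamma)$. Apply, in order, $N'\le(1+\gamma)N$, inequality (10) for $\mathcal R'$, contractivity, inequality (10) for $\mathcal R$, and Pinsker's inequality:
$$
(1+\gamma)N'D(y\|f(p))\le(1+\gamma)^3\rho\,N D([x]_{\mathcal R}\|p)\le t\sum_iU_i\mathbf 1\{U_i\ge u_0\}.
$$
The $U_i$ are independent. Integrating the Chernoff bound gives
$$
\mathbb E[e^{tU_i};\,U_i\ge u_0]\le\frac2{1-t}e^{-(1-t)u_0}=:\beta'.
$$
For $K_1$ large in terms of $\rho$ and $c$, both $\beta$ and $\beta'$ are at most $\eta/(10n)$, and $\gamma N\ge2$. The factor in (11) is then at most
$$
(1-\beta)^{-n}(1+\beta')^n\le e^{3\eta/10}\le1+\eta/2.
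$$

**The repair procedure.** By (5), we now have $\frac12P_{f(p)}^{N'}\le R_p\le\eta^{-1}P_{f(p)}^{N'}$. Hence $R_{p'}\le\Lambda R_p$ for all $p,p'$, where $\Lambda=2\eta^{-1}c^{-nN'}$.

Take $M=\lceil2\Delta^{-2}\log(8n\Lambda)\rceil$ input slots and round each empirical rate to the nearest element of $\mathcal R$. If the result is not in $\Theta$, replace it by a fixed element of $\Theta$. This estimate $\hat p$ is wrong with probability at most
$$
2ne^{-M\Delta^2/2}\le\frac1{4\Lambda}.
$$
Lemma 4 therefore applies to its confusion matrix, and a sample from $\widetilde R_{\hat p}$ has law exactly $R_p$.

Since $\log(8n\Lambda)=O_{\rho,c}(nN)$ and a packet has at least $\gamma N/2$ slots, $H\le K_2n/\Delta^2$ packets suffice.

**Exactness.** Equation (6) can be rewritten as
$$
B_{t-1}-B_t=H\xi_t-1+\mathbf 1\{B_t=0,\ \xi_t=0\}.
$$
The left side is a bounded difference of identically distributed variables, so it has mean zero. Thus
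$$
\mathbb P\{B_t=0,\ \xi_t=0\}=1-H\eta\ge1-\delta.\tag{12}
$$
By ergodicity, the stock is empty infinitely often in both directions of time. Algorithm 1 therefore has a well-defined two-sided run, which is stationary once its phase is chosen uniformly.

Condition on the phase and on $(\xi_t)$. Different output blocks are then computed from fixed, disjoint sets of input slots. They are independent, with law $A_p$ when $\xi_t=0$ and law $R_p$ when $\xi_t=1$. Since the $\xi_t$ are i.i.d., averaging over them makes the blocks i.i.d. with law
$$
(1-\eta)A_p+\eta R_p=P_{f(p)}^{N'}.
$$

**Recurrence.** The state consists of the phase, the stock, the input read in the current period, and the block being emitted. Keep the states that have positive probability in the stationary run. This set is countable, closed and independent of $p$, and all its states are positive recurrent.

Let $s_0$ be a state at the start of a period, with empty stock and a fixed possible output of the main procedure. Every state leads to an empty stock. By (12), it then leads to $s_0$. The circuit is thus resetting.

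**Settling.** The phase and the sequence $(\xi_t,B_t)$ do not depend on the inputs. Couple a run having an arbitrary earlier input with the stationary run for $p$. Use the same phase, the same $(\xi_t,B_t)$, the same internal randomness, and the same inputs from slot $1$ on.

At the first period boundary at or after time $0$, both stocks are empty with probability at least $1-\delta$. On that event all blocks prepared later agree, so the outputs agree after slot $2N'$. Our choice of $\eta$ gives $N'=O_{\rho,c}(\Delta^{-2}\log(n/(\delta\Delta)))$. ∎

## E Proof of Theorem 6

For $p,p'\in\mathcal{AR}$, match $\mathcal W(p)\setminus\mathcal W(p')$ with $\mathcal W(p')\setminus\mathcal W(p)$ arbitrarily. Call the resulting pairs $(i,j)$ *exchanged*. They satisfy $p_i>p_j$ and $p_i'<p_j'$. On a grid this gives
$$
(p_i-p_i')+(p_j'-p_j)\ge2\Delta.\tag{13}
$$

**Lemma 10.** *Let $\mathcal R$ be a grid with $\Delta\le\Delta_0(c)$. If $a+b=1$ and $T_{\{a,b\}}\ge T_{\mathcal R}$, then $f_{a,b}$ is $\rho$-contractive with*
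$$
\rho=(1+O(\sqrt\Delta))\,T_{\mathcal R}/T_{\{a,b\}}.
$$

*Proof.* Let $\phi(x)=2\arcsin\sqrt x$, so that $(\phi')^2=w$. The Gaussian kernel is positive definite. Hence there is a map $\Psi$ from $[0,1]$ to a Hilbert space with
$$
\|\Psi(x)-\Psi(x')\|^2=2\Delta\Bigl(1-e^{-(\phi(x)-\phi(x'))^2/(2\Delta)}\Bigr)\le\min\{(\phi(x)-\phi(x'))^2,\ 2\Delta\}.
$$
For $r\in\mathcal R$ and $x\in[0,1]$, it follows that
$$
\|\Psi(x)-\Psi(r)\|^2\le(2+O(\sqrt\Delta))\,d(x\|r).\tag{14}
$$
If $|x-r|\le\sqrt\Delta$, this is Taylor's formula applied to the first term of the minimum. Otherwise Pinsker's inequality gives $d(x\|r)\ge2\Delta$.

Next, $(\phi(r_{l+1})-\phi(r_l))^2=(1+O(\Delta))\Delta\lambda_l$. By (7), grid points $r,r'$ that are $t$ steps apart satisfy
$$
\|\Psi(r)-\Psi(r')\|^2\ge(1-O(\Delta))\min\{t,2\}^2/T_{\mathcal R}.
$$
Apply $\Psi$ coordinatewise to vectors. By (13), each exchanged pair contributes at least $(2-O(\Delta))/T_{\mathcal R}$ to $\|\Psi(p)-\Psi(p')\|^2$. It contributes exactly $2(a-b)^2$ to $\|f_{a,b}(p)-f_{a,b}(p')\|^2$, and other coordinates contribute nothing to the latter.

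The map $\Psi(p)\mapsto f_{a,b}(p)$ therefore has squared Lipschitz constant at most $(1+O(\Delta))(a-b)^2T_{\mathcal R}$. Extend it by Kirszbraun's theorem and project onto the convex set $[b,a]^n$. Let $F(x)$ be the value of the resulting map at $\Psi(x)$.

On $[b,a]$ we have $w\le1/(ab)$. Taylor's formula and (14) give
$$
D(F(x)\|f_{a,b}(p))\le\frac{\|F(x)-f_{a,b}(p)\|^2}{2ab}\le(1+O(\sqrt\Delta))\frac{(a-b)^2}{ab}\,T_{\mathcal R}\,D(x\|p).
$$
Finally, $T_{\{a,b\}}\ge T_{\mathcal R}$ implies $a-b=O(\Delta)$ by Pinsker's inequality. Hence $(a-b)^2/(ab)=(1+O(\Delta))/T_{\{a,b\}}$. ∎

*Proof of Theorem 6.* The lower bound on $T^{\rm res}$ is Theorem 3. The upper bound follows from Lemma 10 and Theorem 5.

For part 1, Lemma 10 allows $\rho=(1+\varepsilon/2)/(1+\varepsilon)$ when $\Delta$ is small. The gap $a-b$ has order $\Delta$, so Theorem 5 gives the stated time.

For part 2, first suppose that $k\le n/2$. Let $p$ give input 1 the rate $r_2$, another $k-1$ inputs the rate $r_4$, and the other $n-k$ inputs the rate $r_1$. For each loser $j$, let $p^j$ raise its rate to $r_3$. Input 1 wins under $p$ and loses under every $p^j$.

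Suppose that the circuit settles in time $T$ at level $1/10$. Bernoulli trains of rates $a$ and $b$ have total variation distance at least $9/10$ over some $T'=O(T_{\mathcal R})$ slots. Put $t=T+T'$. Starting all runs from the same law and observing output 1, we see that $P_p^t$ and the uniform mixture of the $P_{p^j}^t$ have total variation distance at least $7/10$.

The $\chi^2$ divergence of this mixture from $P_p^t$ is therefore at least $1$. The likelihood ratios for different $j$ are independent under $P_p^t$, so this divergence equals
$$
\frac{(1+4\Delta^2w(r_1))^t-1}{n-k}.
$$
Hence $T+T'=\Omega(T_{\mathcal R}\log n)$, which proves the claim for large $n$.

If $k>n/2$, give input 1 the rate $r_3$, another $k$ inputs the rate $r_4$, and the rest the rate $r_1$. Lower one winner to $r_2$ and argue in the same way. ∎

## F Proof of Theorem 7

Write $f=f_{a,b}$. By (1), for $y\in[0,1]^n$,
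$$
D(y\|f(p'))-D(y\|f(p))=J\sum_{(i,j)\text{ exchanged}}(y_i-y_j).\tag{15}
$$

**Lemma 11.** *Under the hypotheses of Theorem 7(1), for every $p\in\mathcal{AR}$ and $y\in[0,1]^n$ there is $x\in[0,1]^n$ such that $D(x\|p)\le D(y\|f(p))$ and*
$$
D(x\|p')-D(x\|p)>D(y\|f(p'))-D(y\|f(p))\qquad\text{for all }p'\in\mathcal{AR}\setminus\{p\}.
$$

*Proof.* Put $\theta_0=r_1-\Delta$ and $\theta_L=r_L+\Delta$. Choose $0<\zeta\le\Delta^2$ with $2\zeta\max_l\lambda_l<J^*-J$. Let $s_i=\mathbf 1\{|y_i-1/2|>1/8\}$. If $p_i=r_l$, set
$$
x_i=\begin{cases}r_l&\text{if }s_i=0,\\
\theta_l-\zeta&\text{if }s_i=1,\ i\in\mathcal W(p),\\
\theta_{l-1}+\zeta&\text{if }s_i=1,\ i\notin\mathcal W(p).\end{cases}
$$

If $s_i=0$, then $d(x_i\|p_i)=0$. If $s_i=1$, then $d(x_i\|p_i)=O(\Delta^2)$, while $d(y_i\|f_i(p))\ge1/50$ by Pinsker's inequality, since $a,b=1/2+O(\Delta^2)$. This proves the first assertion for small $\Delta$.

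Put $e_i=d(x_i\|p_i')-d(x_i\|p_i)$. Since $x_i\in(\theta_{l-1},\theta_l)$, identity (1) shows that each grid step away from $p_i$ increases $d(x_i\|\cdot)$. Thus $e_i>0$ whenever $p_i'\ne p_i$. By (15), it remains to show that
$$
e_i+e_j>J(y_i-y_j)\tag{16}
$$
for each exchanged pair.

By (1) and (7), for $t=1,2$, the $t$-th downward step of the winner $i$ adds at least
$$
\bigl(t-\tfrac12+\tfrac{s_i}2-O(\Delta)\bigr)/T_{\mathcal R}
$$
to $e_i$. The same holds for the upward steps of the loser $j$, with $s_j$ in place of $s_i$. By (13), one of two cases occurs.

- *Input $i$ moves down at least two steps, or input $j$ moves up at least two steps.* Then
$$e_i+e_j\ge\bigl(2+\min\{s_i,s_j\}-O(\Delta)\bigr)/T_{\mathcal R}.$$
- *The two inputs swap adjacent rates $r_{l+1}$ and $r_l$.* Then
$$e_i+e_j=\lambda_l(x_i-x_j)\ge\bigl(1+\tfrac{s_i+s_j}2-O(\Delta)\bigr)/T_{\mathcal R}.$$

Recall that $J<J^*=(2+O(\Delta))/T_{\mathcal R}$. If $s_i+s_j=0$, then $y_i-y_j\le1/4$, and (16) follows from $1>1/2$. If $s_i+s_j=1$, then $y_i-y_j\le5/8$, and (16) follows from $3/2>5/4$.

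If $s_i=s_j=1$, it suffices to show $e_i+e_j>J$. In the first case this follows from $3>2$. In the second case,
$$
e_i+e_j=\lambda_l(\theta_{l+1}-\theta_{l-1}-2\zeta).
$$
For $2\le l\le L-2$, this exceeds $J$ by the choice of $\zeta$. For $l=1$ or $l=L-1$, it is at least $(5/2-O(\Delta))/T_{\mathcal R}>J$. ∎

*Proof of Theorem 7(1).* We apply Theorem 9 with $U_p=P_p$ and $V_p=P_{f(p)}$. By (2) and (3), $T_{\{a,b\}}\ge(1-O(\Delta))T_{\mathcal R}^2$. Lemma 10 therefore makes $f$ $\rho$-contractive with $\rho<1$. Taking $x=p$ in Definition 2 gives condition (iv).

Let $\alpha$ be as in (i). Then $G_\alpha(U)<0$ by (8). If $x$ attains the maximum in (8) for $U$, using $F(x)$ in (8) for $V$ gives
$$
G_\alpha(V)\ge\rho\,G_\alpha(U)>G_\alpha(U).
$$

Now let $\alpha$ be as in (ii) or (iii), with its positive entry at $p$ and with sum $\varsigma\in\{0,1\}$. Then
$$
-\sum_{p'}\alpha_{p'}D(x\|p')=-\varsigma D(x\|p)+\sum_{p'\ne p}|\alpha_{p'}|\bigl(D(x\|p')-D(x\|p)\bigr).
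$$
The same identity holds for the outputs, and some coefficient in the last sum is nonzero. Let $y$ attain the maximum in (8) for $V$, and take $x$ from Lemma 11. Termwise comparison gives $G_\alpha(U)>G_\alpha(V)$.

Theorem 9 now supplies the block circuit. Letting $J\uparrow J^*$ and using Theorem 1, (2) and (3) gives the formula for $T^{\rm fin}$. ∎

*Proof of Theorem 7(2).* Extend $\mathcal W$, and hence $f$, to $\mathcal R^n$ by breaking ties by index. Changing one rate exchanges at most one winner. Thus, if $p$ and $p'$ differ in $h$ entries, then $P_{f(p')}^N\le e^{NJh}P_{f(p)}^N$ pointwise.

Take $N=\lceil4\Delta^{-2}\log(10n)\rceil$ slots and round each empirical rate to the nearest element of $\mathcal R$. The coordinates err independently, each with probability at most $2e^{-N\Delta^2/2}$. The confusion matrix $\Gamma$ therefore satisfies
$$
\sum_{p'\ne p}\Gamma(p,p')e^{NJh(p,p')}\le\bigl(1+2e^{-N\Delta^2/4}\bigr)^n-1\le e^{1/5}-1<\tfrac14,
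$$
where $h(p,p')$ is the Hamming distance. Both hypotheses of Lemma 4 hold with $R_p=P_{f(p)}^N$. Sampling from $\widetilde R_{\hat p}$, where $\hat p$ is the rounded vector, gives the block circuit. ∎

## G Proof of Theorem 8

**The case $g<1$.** The only term of $D(x\|p)$ that depends on how the entries of $x$ and $p$ are paired is $-\sum_ix_i\log(p_i/(1-p_i))$. By the rearrangement inequality, sorting both vectors does not increase $D$. Dropping the last $n-k$ coordinates does not increase it either. Joint convexity gives $d(gx\|gr)\le g\,d(x\|r)$.

Hence $g\cdot\operatorname{top}_k$ is $g$-contractive, with $F(x)=g\cdot\operatorname{top}_k(x)$. Theorem 5 applies, with $gc$ in place of $c$.

**The case $g=1$.** Suppose that a resetting circuit computes $\operatorname{top}_k$. Choose $q_1<q_2<q_3<q_4$ in $\mathcal R$. For $l=2,3,4$, let $p^l$ give input 1 the rate $q_l$, inputs $2,\dots,k$ the rate $q_2$, and the rest the rate $q_1$. The first output then has rate $q_l$.

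Let $X_T$ and $Y_T$ count the spikes of input 1 and output 1 in the first $T$ slots. Write $\mathbb E_l$ for expectation under $p^l$ when the circuit starts at $s_0$.

Fix $l\in\{2,4\}$, and let $t$ be the log-odds of $q_3$ minus the log-odds of $q_l$. The likelihood ratio of $p^3$ to $p^l$ over $T$ slots is $e^{tX_T}/(1-q_l+q_le^t)^T$. Therefore
$$
\mathbb E_3\,e^{t(Y_T-X_T)}=\frac{\mathbb E_l\,e^{tY_T}}{(1-q_l+q_le^t)^T}\le\frac1{\pi_{p^l}(s_0)}.
$$
The inequality holds because the denominator is the stationary expectation of $e^{tY_T}$ under $p^l$.

Let $\tau$ be the first return time to $s_0$, and put $Z=Y_\tau-X_\tau$. For $0<z<1$, decomposing into excursions from $s_0$ gives
$$
\sum_{j\ge0}\bigl(\mathbb E_3[z^\tau e^{tZ}]\bigr)^j=\sum_{T\ge0}z^T\,\mathbb E_3\bigl[e^{t(Y_T-X_T)};\ \text{the state at time $T$ is }s_0\bigr]<\infty.
$$
Letting $z\uparrow1$ yields $\mathbb E_3e^{tZ}\le1$. This holds for one positive and one negative value of $t$. The function $t\mapsto\mathbb E_3e^{tZ}$ equals $1$ at zero, and it is strictly convex unless $Z=0$ almost surely. Hence $Z=0$ almost surely.

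The possible excursions do not depend on the rates. So in every possible excursion, output 1 spikes exactly as often as input 1. Exchanging inputs 1 and $n$ in the argument shows that it also spikes exactly as often as input $n$. Under $p^3$, however, Wald's identity gives these two inputs the expected counts $q_3\mathbb E_3\tau$ and $q_1\mathbb E_3\tau$. They differ because $0<\mathbb E_3\tau<\infty$, a contradiction. ∎
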